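# Towards a Shorter Analysis of GFlowNet Training: An Averaging Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are samplers for unnormalized discrete distributions, fitted by stochastic gradient descent on a balance loss. Hu, Chen, Li and Huang recently proved a finite-time guarantee for this procedure. It covers Flow Matching, Detailed Balance and Trajectory Balance, and it lets both the sampling distribution and the backward policy move. We give a shorter, self-contained proof under the same hypotheses. We first bound the terminal error by a single seminorm of the imbalance. We then obtain gradient domination from one chain of inequalities. Finally, we bound the expected loss by a weighted average of the initial loss and the per-step errors, and read every rate from that average. The proof needs no pseudoinverse formula, no comparison lemma for sequences and no separate limiting argument. As a by-product, for Trajectory Balance, and for all three objectives on finite graphs, the terminal symmetric KL rate improves from $O(\bar\epsilon+T^{-1/2})$ to $O(\bar\epsilon^2+T^{-1})$, where $\bar\epsilon$ bounds the tangent residual.

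## 1 Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021, 2023) build an object by walking through a directed acyclic graph (DAG), with the aim of stopping at each object with probability proportional to its reward. The walk is trained by penalizing violations of a conservation law. Flow Matching (FM) imposes this law on states, Detailed Balance (DB) on edges, and Trajectory Balance (TB; Whitammer et al., 2022) on whole paths.

The violations do not vanish in finite time, and the objective shifts whenever the training distribution or the backward policy is updated. Hu et al. (2026) account for both effects in their main theorem, which gives last-iterate rates for the loss and for the terminal symmetric KL. Their proof derives a Polyak–Łojasiewicz (PL) inequality from a pseudoinverse projection formula and applies it twice in each descent step. It then treats the resulting recursion by truncation, an inductive comparison lemma and a limiting argument. We ask three questions about this proof:

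1. *Can one estimate convert imbalance into sampling error for all three objectives?*
2. *How much linear algebra does the PL inequality require?*
3. *Can all decay rates of the backward update be handled by the same inequality?*

Other analyses address different settings. Yu (2025) bounds gradient norms for losses other than the squared log-ratio. Brunswic (2026) proves convergence on finite graphs with a frozen backward policy. We know of no proof of the full theorem besides the original. Our summation technique comes from Lacoste-Julien et al. (2012) and Karimi et al. (2016). Appendix A discusses these sources and compares the two proofs.

Our answers are the following.

1. **One seminorm controls the terminal error.** An FM imbalance is a DB imbalance, and DB imbalances add up to a TB imbalance, so one computation serves all three. Adding Pinsker's inequality makes the bound linear in the loss for TB and for graphs of bounded depth.
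2. **One chain of inequalities gives the geometry.** Pairing the imbalance with its own least-squares fit yields both the PL inequality and the stationarity bound.
3. **One average gives all rates.** We charge the drift to the loss and apply the PL inequality once. Each step is then bounded by a convex combination of the current loss and an error term, and these bounds telescope.

Section 2 fixes notation. Sections 3 and 4 recover Theorems 3.2 and 4.6 of Hu et al. Section 5 recovers their main result, Theorem 5.12, together with Theorems 5.4 and 5.9 and Corollary 5.6. Appendices B–D contain the complete proofs, which invoke no result of that paper.

## 2 Preliminaries

We work in the setting of Hu et al. (2026). A finite or countable DAG has initial state $s_0$ and terminal set $\mathcal X$. The reward $R>0$ has finite sum $Z$, and the target is $p_R=R/Z$. All flows are finite and positive. The forward and backward policies $P_F,P_B$ are normalized and positive on edges. For a complete trajectory $\tau=(s_0,\dots,s_n)$, with $s_n\in\mathcal X$, put

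$$
p_F(\tau)=\prod_{i=1}^nP_F(s_i\mid s_{i-1}),\qquad
p_B(\tau)=p_R(s_n)\prod_{i=1}^nP_B(s_{i-1}\mid s_i).
$$

Each objective specifies a set of **training objects** $o$ and an **imbalance** $h(o)$.

**Flow Matching.** The objects are the non-initial states. Given edge flows, let $F^\to(s)$ be the inflow of $s$. Let $F^\leftarrow(s)$ be its outflow, or $R(s)$ if $s$ is terminal. Then

$$
P_F(s'\mid s)=\frac{F(s\to s')}{F^\leftarrow(s)},\qquad
P_B(s\mid s')=\frac{F(s\to s')}{F^\to(s')},\qquad
h(s)=\log\frac{F^\to(s)}{F^\leftarrow(s)}.
$$

**Detailed Balance.** The objects are the edges. Given a state flow $F$ that equals $R$ on $\mathcal X$,

$$
h(s\to s')=\log\frac{F(s)P_F(s'\mid s)}{F(s')P_B(s\mid s')}.
$$

**Trajectory Balance.** The objects are the complete trajectories. Given an estimate $\widehat Z$ of $Z$,

$$
h(\tau)=\log\frac{\widehat Z\,p_F(\tau)}{Z\,p_B(\tau)}.
$$

**Common notation.** We write $o\in\tau$ if $\tau$ contains $o$. For TB this means $o=\tau$. For a training distribution $\mu$ on objects, $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$, and the loss is $\mathcal L=\frac12\|h\|_\mu^2$. Unmarked norms are Euclidean.

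**Parameters.** The block $\theta\in\mathbb R^d$ is trained on $\mathcal L$, and includes the backward policy under joint training. The block $\omega$ determines $\mu$. The block $\varphi$, if present, determines a separately specified backward policy. Whenever gradients appear, $h$ and $\psi=\nabla_\theta h$ are square-integrable under $\mu$, and differentiation passes through the expectation. Thus $\nabla_\theta\mathcal L=\mathbb E_\mu[h\psi]$.

## 3 From Imbalance to Terminal Error

Write

$$
J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum(p-q)\log\frac pq .
$$

The quantity to be controlled is $D=J(p_F^\top,p_R)$, where $p_F^\top$ is the terminal marginal of $p_F$. Define the occupancy discrepancy, its mass and its coverage ratio by

$$
\delta(o)=\sum_{\tau\ni o}\bigl(p_F(\tau)-p_B(\tau)\bigr),\qquad
c_\nu=\sum_o|\delta(o)|,\qquad
C_\nu=\sup_o\frac{\nu(o)}{\mu(o)},\quad\text{where }\nu=\frac{|\delta|}{c_\nu}.
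$$

We read $0/0$ as $0$, so $c_\nu=0$ gives $C_\nu=0$.

**Assumption 3.1 (Regular trajectories).** Almost surely, the forward walk terminates and the backward walk started from $p_R$ reaches $s_0$. The mass $c_\nu$ is finite. For FM and DB, $\sum_{o\in\tau}|h(o)|$ is integrable under $p_F$ and $p_B$.

This is automatic on a finite DAG and follows from the standing hypotheses of Hu et al. in general. We measure functions by the seminorm

$$
\|f\|_\delta=\sum_o|\delta(o)|\,|f(o)|.
$$

If $C_\nu<\infty$, then $|\delta|\le c_\nu C_\nu\mu$. For $f\in L_2(\mu)$, Cauchy–Schwarz therefore gives

$$
\|f\|_\delta\le\Bigl(c_\nu\sum_o|\delta(o)|f(o)^2\Bigr)^{1/2}\le c_\nu\sqrt{C_\nu}\,\|f\|_\mu. \tag{1}
$$

**Theorem 3.2 (Terminal error).** *Under Assumption 3.1,*

$$
D\le J(p_F,p_B)\le\|h\|_\delta .
$$

*In particular, $D=0$ if $c_\nu=0$, and $D\le c_\nu\sqrt{2C_\nu\mathcal L}$ if $C_\nu$ and $\mathcal L$ are finite.*

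The last sentence is Theorem 3.2 of Hu et al., whose bound is vacuous in the remaining cases. The factor $c_\nu$ often shrinks with the error, which gives the following refinement. It is not needed to recover their results.

**Corollary 3.3 (Linear bound).** *Let Assumption 3.1 hold with $C_\nu$ and $\mathcal L$ finite. If no trajectory contains more than $H$ objects, then $D\le2H^2C_\nu\mathcal L$.*

For TB one can always take $H=1$. For FM and DB, $H$ is the depth of the DAG.

## 4 From the Gradient to the Imbalance

Fix the parameters. The tangent residual and the effective Fisher matrix are

$$
\epsilon=\min_{u\in\mathbb R^d}\|h-u^\top\psi\|_\mu,\qquad
\mathcal I=\mathbb E_\mu[\psi\psi^\top].
$$

**Assumption 4.1 (Conditioning).** Every nonzero eigenvalue of $\mathcal I$ is at least $\lambda>0$.

This is equivalent to the condition $\|\mathcal I^\dagger\|_{2\to2}\le1/\lambda$ of Hu et al.

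**Lemma 4.2 (Least-squares fit).** *Under Assumption 4.1, the minimum defining $\epsilon$ is attained at some $u$ with $\|u\|\le\|\nabla_\theta\mathcal L\|/\lambda$, and*

$$
2\mathcal L\le\epsilon^2+\frac1\lambda\|\nabla_\theta\mathcal L\|^2. \tag{2}
$$

Section 5 uses only the PL inequality (2). The bound on $u$ gives the stationarity theorem.

**Theorem 4.3 (Stationarity).** *Let Assumptions 3.1 and 4.1 hold, with $c_\nu>0$, $C_\nu<\infty$ and $\mathbb E_\nu\|\psi\|\le M$. Then*

$$
D\le c_\nu\Bigl(\sqrt{C_\nu}\,\epsilon+\frac M\lambda\|\nabla_\theta\mathcal L\|\Bigr).
$$

Replacing $\epsilon$ by its supremum over $\theta$ gives Theorem 4.6 of Hu et al. The case $c_\nu=0$ is covered by Theorem 3.2.

## 5 Convergence Rates by Averaging

### 5.1 The setting: three regimes in one model

A subscript $t$ denotes evaluation at $(\theta_t,\omega_t,\varphi_t)$. The expectation $\mathbb E_t$ is conditional on the history before step $t$, which determines these parameters. All increments have finite second moments, and $\mathbb E\mathcal L_0<\infty$. The size of the backward update is measured by

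$$
z_t=\bigl(\mathbb E_t\|\varphi_{t+1}-\varphi_t\|^2\bigr)^{1/2},\qquad d_t=(\mathbb Ez_t^2)^{1/2}.
$$

The following hypotheses are those of Hu et al. They hold almost surely at every iterate, with deterministic constants.

**Assumption 5.1 (Oracle and smoothness).** The update is $\theta_{t+1}=\theta_t-\eta_tg_t$, where

$$
\mathbb E_tg_t=\nabla_\theta\mathcal L_t,\qquad
\mathbb E_t\|g_t\|^2\le\|\nabla_\theta\mathcal L_t\|^2+\sigma^2.
$$

As a function of the moving blocks, $\mathcal L$ has an $L$-Lipschitz gradient on a convex set containing the iterates.

**Assumption 5.2 (Geometry along training).** Assumption 4.1 holds, and $\epsilon_t\le\bar\epsilon$.

**Assumption 5.3 (Drift).** With $\Delta_t^\omega=\omega_{t+1}-\omega_t$,

$$
\begin{gathered}
\|\nabla_\omega\mathcal L_t\|\le C_\omega\sqrt{2\mathcal L_t},\qquad
\|\nabla_\varphi\mathcal L_t\|\le C_\varphi\sqrt{2\mathcal L_t},\\
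\|\mathbb E_t\Delta_t^\omega\|\le K_\theta\eta_t\|\nabla_\theta\mathcal L_t\|+K_\varphi z_t,\\
\mathbb E_t\|\Delta_t^\omega\|^2\le K_2\bigl[\eta_t^2(\|\nabla_\theta\mathcal L_t\|^2+\sigma^2)+z_t^2\bigr],
\end{gathered}
$$

and $\rho:=C_\omega K_\theta/\sqrt\lambda<1$.

A frozen or absent block is dropped: nothing is assumed about it, and its constants are zero. Fixed sampling thus has $\rho=0$. For FM, and for a fixed or jointly trained backward policy, $z_t=d_t=0$.

**Assumption 5.4 (Uniform coverage).** Assumption 3.1 holds, with $c_{\nu,t}\le\bar B$ and $C_{\nu,t}\le\bar C_\nu$.

### 5.2 The main theorem: the loss as a running average

Set

$$
c=\frac{\lambda(1-\rho)}2,\qquad
\beta=\frac{L(1+K_2)}2,\qquad
\kappa=C_\omega K_\varphi+C_\varphi,
$$

and use the stepsizes

$$
\eta_t=\frac2{c\,(t+t_0)},\qquad t_0=\max\Bigl\{3,\frac{4\beta}{c(1-\rho)}\Bigr\}. \tag{3}
$$

**Theorem 5.5 (SGD with moving components).** *Let Assumptions 5.1–5.3 hold with the stepsizes (3). Then*

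$$
\mathbb E_t\mathcal L_{t+1}\le(1-c\eta_t)\mathcal L_t+c\eta_te_t,\qquad
e_t:=\frac{\bar\epsilon^2}{1-\rho}+\frac{\beta\sigma^2}c\,\eta_t+\frac{c+\kappa^2}{2c^2}\,\frac{z_t^2}{\eta_t^2}. \tag{4}
$$

*Moreover, for a constant $C$ independent of $T$ and $\bar\epsilon$,*

$$
\mathbb E\mathcal L_T\le\frac{\bar\epsilon^2}{1-\rho}+\frac C{T+t_0}+\frac C{(T+t_0)^2}\sum_{t<T}(t+t_0)^3d_t^2. \tag{5}
$$

*If Assumption 5.4 also holds, then $\mathbb ED_T\le\bar B\sqrt{2\bar C_\nu\,\mathbb E\mathcal L_T}$. These bounds give the following rates.*

| Backward update | $\mathbb E\mathcal L_T$ | $\mathbb ED_T$, under Assumption 5.4 |
|---|---|---|
| $d_t=0$, or $d_t=O(t^{-3/2})$ | $O(\bar\epsilon^2+T^{-1})$ | $O(\bar\epsilon+T^{-1/2})$ |
| $d_t=O(t^{-b})$, $1<b<3/2$ | $O(\bar\epsilon^2+T^{-2(b-1)})$ | $O(\bar\epsilon+T^{-(b-1)})$ |
| $d_t=o(\eta_t)$ | $O(\bar\epsilon^2)+o(1)$ | $O(\bar\epsilon)+o(1)$ |

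Inequality (4) is the recursion in Theorem 5.12 of Hu et al., with explicit constants, and the table contains its three cases. Setting $d_t=0$ gives their Theorems 5.4 and 5.9 and Corollary 5.6. Corollary 3.3 improves the last column.

**Corollary 5.6 (Faster terminal rate).** *Let Assumptions 5.1–5.4 hold with the stepsizes (3). If no trajectory contains more than $H$ objects, then $\mathbb ED_T\le2H^2\bar C_\nu\,\mathbb E\mathcal L_T$. Hence for TB on any DAG, and for FM and DB on DAGs of bounded depth, $\mathbb ED_T$ obeys the rates listed for $\mathbb E\mathcal L_T$.*

## 6 Conclusion

We have reproved the distributional, stationarity and convergence theorems of Hu et al. (2026) without adding hypotheses. The convergence proof reduces to a one-step bound by a convex combination and a telescoping sum. The resulting inequality (5) holds for an arbitrary sequence $d_t$, so the different decay regimes need no separate analysis.

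Coverage, conditioning and the restriction $\rho<1$ remain assumptions, and our argument does not help to verify them for neural networks. We have not revisited the tabular zero-residual proposition or the Sub-Trajectory Balance extension of Hu et al., since their main theorem depends on neither.

## Appendix A: Related Work and Comparison of Proofs

### A.1 Guarantees for GFlowNets

**Error bounds and convergence.** Deleu (2025) bounds the sampling error through the largest imbalance over trajectories. Brunswic (2026) gives total-variation bounds for losses built from flow differences and analyzes training under a frozen backward policy, allowing cycles. These results and those of Yu (2025) have different hypotheses and conclusions from Theorem 5.5.

**Comparison with Hu et al. (2026).** The theorems, their assumptions, and the plan of combining an occupancy identity with a PL inequality and stochastic descent are due to Hu et al. So is the observation that symmetrizing KL cancels the normalizing constant. The simplification lies in the steps below, mainly the last two.

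| Step | Hu et al. | This paper |
|---|---|---|
| Terminal error | Three log-ratio computations, and a coverage argument for summability under TB | Reduction of FM to DB to TB, and one seminorm |
| Geometry | A score operator, its adjoint and the pseudoinverse projection formula, over two lemmas | The chain (7) |
| One step | Two uses of the PL inequality, the first of which creates cross terms in $\bar\epsilon$ | One use, with no cross terms in $\bar\epsilon$ |
| Rates | Positive parts of a shifted loss, a comparison lemma with a rate-dependent exponent, and an infinite-product argument for $d_t=o(\eta_t)$ | The telescoping sum (8) |

Their theorem asserts that some stepsize $a/(t+t_0)$ works. Their proof admits a range of values of $a$, while we fix the value at which the recursion telescopes exactly.

### A.2 Connections to optimization

**Weighted telescoping.** Lacoste-Julien et al. (2012) pair a stepsize of order $2/t$ with linearly growing weights for strongly convex problems. Karimi et al. (2016, Theorem 4) multiply the PL recursion by a quadratic weight to get a last-iterate rate for a fixed objective. We apply this device to the residual, the noise and the drift at once.

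**Geometry and drift.** That least-squares objectives satisfy a PL inequality is classical; see Karimi et al. (2016). The condition $\rho<1$ plays the role of the relative-bias condition of Ajalloeian and Stich (2020), and we absorb the drift as one absorbs a bias. Kim et al. (2021) study PL objectives that vary in time. The use of Pinsker's inequality to bound a divergence by its own square root, as in Corollary 3.3, is also a standard device.

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.2.** We have $J(p,q)=\mathbb E_qf(p/q)$ for the nonnegative convex function $f(y)=(y-1)\log y$. Under $p_B$ the terminal state has law $p_R$, and

$$
\mathbb E_{p_B}\bigl[p_F/p_B\mid s_n=x\bigr]=p_F^\top(x)/p_R(x).
$$

Conditional Jensen gives $D\le J(p_F,p_B)$.

Next, with a constant independent of $\tau$,

$$
\log\frac{p_F(\tau)}{p_B(\tau)}=\sum_{o\in\tau}h(o)+\text{const}. \tag{6}
$$

For TB this is the definition of $h$. For DB, the imbalances along $\tau$ add up to the TB imbalance with $\widehat Z=F(s_0)$. For FM, $h(s')$ is the DB imbalance of any edge $s\to s'$ for the state flow $F^\leftarrow$.

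We may assume $\|h\|_\delta<\infty$. Multiply (6) by $p_F-p_B$, which has total mass zero, and sum:

$$
J(p_F,p_B)=\sum_\tau\sum_{o\in\tau}\bigl(p_F(\tau)-p_B(\tau)\bigr)h(o)=\sum_o\delta(o)h(o)\le\|h\|_\delta .
$$

The double series converges absolutely. For FM and DB this follows from Assumption 3.1, and for TB its absolute values sum to $\|h\|_\delta$. If $c_\nu=0$, then $\|h\|_\delta=0$. The loss bound follows from (1). $\square$

**Proof of Corollary 3.3.** Put $J=J(p_F,p_B)$. Pinsker's inequality states that $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ for probability distributions $p,q$ (Cover and Thomas, 2006). Hence

$$
c_\nu\le\sum_\tau\sum_{o\in\tau}|p_F(\tau)-p_B(\tau)|\le H\|p_F-p_B\|_1\le H\sqrt J .
$$

By Theorem 3.2 and (1), $J$ is finite and $J\le c_\nu\sqrt{2C_\nu\mathcal L}\le H\sqrt J\sqrt{2C_\nu\mathcal L}$. Thus $D\le J\le2H^2C_\nu\mathcal L$. $\square$

## Appendix C: Proofs for Section 4

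**Proof of Lemma 4.2.** The functions $u^\top\psi$ form a finite-dimensional subspace of $L_2(\mu)$, so a minimizer $u$ exists. We may take $u\perp\ker\mathcal I$, because $\|v^\top\psi\|_\mu^2=v^\top\mathcal Iv=0$ for $v\in\ker\mathcal I$. Since $h-u^\top\psi$ is orthogonal to $u^\top\psi$,

$$
\lambda\|u\|^2\le\|u^\top\psi\|_\mu^2=\mathbb E_\mu[h\,u^\top\psi]=u^\top\nabla_\theta\mathcal L\le\|u\|\,\|\nabla_\theta\mathcal L\|. \tag{7}
$$

Comparing the two ends gives $\|u\|\le\|\nabla_\theta\mathcal L\|/\lambda$. Every term of (7) is therefore at most $\|\nabla_\theta\mathcal L\|^2/\lambda$, and (2) follows from $2\mathcal L=\epsilon^2+\|u^\top\psi\|_\mu^2$. $\square$

**Proof of Theorem 4.3.** Take $u$ from Lemma 4.2. By Theorem 3.2 and (1),

$$
D\le\|h-u^\top\psi\|_\delta+\|u^\top\psi\|_\delta\le c_\nu\sqrt{C_\nu}\,\epsilon+c_\nu M\|u\|.
$$

Now insert the bound on $\|u\|$. $\square$

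## Appendix D: Proofs for Section 5

**Proof of Theorem 5.5.**

*One step.* Write $\eta=\eta_t$, $z=z_t$ and $\gamma=\|\nabla_\theta\mathcal L_t\|$. The choice of $t_0$ ensures $\beta\eta\le(1-\rho)/2$. If $\Delta$ is the joint increment of the moving blocks, smoothness gives

$$
\mathcal L_{t+1}\le\mathcal L_t+\langle\nabla\mathcal L_t,\Delta\rangle+\frac L2\|\Delta\|^2.
$$

Apply $\mathbb E_t$, and use Assumptions 5.1 and 5.3 together with $\|\mathbb E_t(\varphi_{t+1}-\varphi_t)\|\le z$:

$$
\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\eta\gamma^2+\rho\eta\,\gamma\sqrt{2\lambda\mathcal L_t}+\kappa z\sqrt{2\mathcal L_t}+\beta(\eta^2\gamma^2+\eta^2\sigma^2+z^2).
$$

Bound the two drift terms by the AM–GM inequality:

$$
\gamma\sqrt{2\lambda\mathcal L_t}\le\lambda\mathcal L_t+\frac{\gamma^2}2,\qquad
\kappa z\sqrt{2\mathcal L_t}\le c\eta\mathcal L_t+\frac{\kappa^2z^2}{2c\eta}.
$$

The coefficient of $\gamma^2$ becomes $-\eta(1-\rho/2-\beta\eta)\le-\eta/2$. Using also $\beta\eta\le1/2$ on the term $\beta z^2$, we obtain

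$$
\mathbb E_t\mathcal L_{t+1}\le\bigl(1+(\rho\lambda+c)\eta\bigr)\mathcal L_t-\frac\eta2\gamma^2+\beta\sigma^2\eta^2+\frac{c+\kappa^2}{2c}\,\frac{z^2}\eta .
$$

By (2), $\gamma^2\ge2\lambda\mathcal L_t-\lambda\bar\epsilon^2$. Since $\rho\lambda+c-\lambda=-c$ and $\lambda/2=c/(1-\rho)$, this proves (4).

*Averaging.* Let $k=t+t_0$ and $W_t=(k-1)(k-2)>0$. Since $c\eta_t=2/k$, we have $1-c\eta_t=W_t/W_{t+1}$. All terms of (4) are nonnegative, so we may take expectations:

$$
W_{t+1}\mathbb E\mathcal L_{t+1}\le W_t\mathbb E\mathcal L_t+(W_{t+1}-W_t)\,\mathbb Ee_t .
$$

Chaining these inequalities gives

$$
W_T\,\mathbb E\mathcal L_T\le W_0\,\mathbb E\mathcal L_0+\sum_{t<T}(W_{t+1}-W_t)\,\mathbb Ee_t. \tag{8}
$$

The increments $W_{t+1}-W_t$ sum to less than $W_T$, and each is at most $2k$. Substituting the definition of $e_t$,

$$
W_T\,\mathbb E\mathcal L_T\le W_0\,\mathbb E\mathcal L_0+\frac{W_T\bar\epsilon^2}{1-\rho}+\frac{4\beta\sigma^2}{c^2}\,T+\frac{c+\kappa^2}4\sum_{t<T}(t+t_0)^3d_t^2 .
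$$

Divide by $W_T\ge\frac29(T+t_0)^2$ to obtain (5).

*Rates.* If $d_t=O(t^{-b})$ with $1<b\le3/2$, each of the $T$ summands in (5) is $O(T^{3-2b})$, so the last term of (5) is $O(T^{-2(b-1)})$. If $d_t=o(\eta_t)$, the summands are $o(t)$ and their sum is $o(T^2)$. Under Assumption 5.4, Theorem 3.2 and Jensen's inequality give

$$
\mathbb ED_T\le\bar B\,\mathbb E\sqrt{2\bar C_\nu\mathcal L_T}\le\bar B\sqrt{2\bar C_\nu\,\mathbb E\mathcal L_T},
$$

which yields the last column of the table. $\square$

**Proof of Corollary 5.6.** Apply Corollary 3.3 at iterate $T$ and take expectations. $\square$
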